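# Additive Approximations by the Density Estimator of SPEA2: Two Objectives versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolutionary algorithm with a bounded population has to discard non-dominated solutions. The ε-dominance approach bounds the resulting loss, whereas the density estimator of SPEA2 may let small losses accumulate. We study when this matters, assuming uniform parent selection and standard bit mutation. We consider all *climbable* problems on $n$ bits. Roughly, these are the problems on which every Pareto-optimal point can be approximated from every starting point by polynomially many improving bit flips.

For two objectives, the steady-state SPEA2 with a sufficiently large polynomial population approximates every such problem in polynomial time with high probability. For three objectives this is false. For each constant $\kappa$ we construct one climbable problem on which the algorithm needs time $\exp(n^{1/6})$ for every population size between $n^{1/4}$ and $n^\kappa$. For any constant number of objectives, the polynomial guarantee is restored by an external archive, or by a different rule for choosing which member of a closest pair to remove.

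## 1 Introduction

The Pareto front of a multi-objective problem is often too large to be stored. A multi-objective evolutionary algorithm (MOEA) then needs a diversity mechanism that decides which non-dominated solutions to give up. The ε-dominance approach [7] keeps at most one solution in each box of a grid. Its loss never exceeds the box size, but the user has to choose that size. The density estimator of SPEA2 [16] needs no grid. It removes one of the two individuals that are closest to each other.

Each such removal loses little. However, the losses may add up, so that a later population is worse than an earlier one. This effect is known as deterioration [7, 9]. Its existence does not tell us whether it can keep an actual run from approximating an otherwise easy problem, or whether a larger population makes it harmless.

Horoba and Neumann [6] compared the two mechanisms by runtime analyses on three bi-objective functions. Their steady-state version of SPEA2, called RADEMO, approximates the exponentially large front of the function LF′ efficiently. It fails on the function TF′, where their proof covers population sizes $O(n^{1/3-c})$.

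Later work showed that SPEA2 covers the fronts of several benchmarks efficiently if its population can hold all non-dominated objective vectors [5, 10]. For smaller populations, approximation guarantees on the bi-objective function OneMinMax are known for SPEA2 [1], NSGA-II [15] and NSGA-III [4]. Guarantees on LF′ are known for these and other algorithms [8, 13]. Dang, Opris and Sudholt [3] proved an exponential lower bound for SPEA2 with constant population size on a trap function, caused by its treatment of dominated individuals. Tu, Zheng and Doerr [12] showed that NSGA-II approximates OneMinMax poorly with three or more objectives. We are not aware of a runtime analysis of SPEA2 with three or more objectives and a front that exceeds the population.

We ask whether the density estimator can replace ε-dominance on a whole class of problems. The problems we call climbable have no local optima with respect to approaching any point of the front, and ε-dominance approximates all of them in polynomial time. For RADEMO, the answer depends on the number of objectives. With two objectives, a sufficiently large polynomial population obtains an approximation in polynomial time and keeps it for exponential time.

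Our main result is that no such theorem holds for three objectives. For every constant $\kappa$ there is a single climbable function on which RADEMO needs time $\exp(n^{1/6})$ for all population sizes between $n^{1/4}$ and $n^\kappa$. Throughout this time its error is a constant fraction of the objective range, although constantly many points would form a good approximation.

We also locate the cause. For any constant number of objectives, SPEA2 with a sufficiently large polynomial population *samples* an approximation of every climbable problem in polynomial time. What can fail is keeping these solutions together. This failure is due to the rule that chooses between the two members of a closest pair, and replacing that rule removes it.

Section 2 introduces the algorithms and the problem class. Section 3 contains the general upper bounds, and Section 4 the lower bound for three objectives. Section 5 analyzes the modified rule. We conclude in Section 6.

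## 2 Definitions and Algorithms

We maximize $f\colon\{0,1\}^n\to\mathbb R^m$, where $m\ge2$ is a constant. For $\varepsilon\ge0$, a vector $u$ *ε-dominates* $v$, written $u\succeq_\varepsilon v$, if $u_i+\varepsilon\ge v_i$ for all $i$. For $\varepsilon=0$ we say that $u$ *weakly dominates* $v$, and that it *dominates* $v$ if also $u\ne v$. Two vectors are *incomparable* if neither weakly dominates the other. We apply these terms to search points through their objective vectors.

A set is a *δ-approximation* if each Pareto-optimal vector is δ-dominated by one of its members. By $R$ we denote an upper bound on the difference between any two values of the same objective.

Distances are measured in the objective space, in either the maximum metric or the Euclidean metric. The *distance vector* of an individual in a multiset $Q$ lists its distances to the other members of $Q$ in increasing order.

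**Algorithm 1** SPEA2

1. Let $P$ consist of $\mu$ independent uniformly random search points.
2. Repeat the following *generation* forever.
   - Create $\lambda$ offspring independently, each by choosing a parent from $P$ uniformly and flipping each of its bits with probability $1/n$. Let $Q$ consist of $P$ and the offspring.
   - While $|Q|>\mu$, remove a dominated individual from $Q$ if there is one. Otherwise remove an individual with a lexicographically smallest distance vector.
   - Set $P\leftarrow Q$.

Our results hold however the remaining choices in the removal step are made. With the Euclidean metric, Algorithm 1 therefore includes the selection of SPEA2 [16]. With $\lambda=1$ and the maximum metric, it includes RADEMO [6]. We use the name RADEMO for the case $\lambda=1$ with either metric. The initial individuals and the offspring are the *sampled* search points, and time is measured by their number.

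The ε-dominance approach is represented by GDEMO [6]. It creates one offspring per generation in the same way, divides the objective space into boxes of side length $\varepsilon$, and keeps one individual for each non-dominated box found. We need only two of its properties. Its population has at most $(R/\varepsilon+2)^{m-1}$ members, and it ε-dominates every search point sampled so far.

**Definition 1.** Let $\delta>0$ and $0<\gamma\le R$. The function $f$ is *$(\delta,\gamma)$-climbable* if for every Pareto-optimal vector $z$ there is a function $\Delta_z\colon\{0,1\}^n\to\mathbb R_{\ge0}$ with the following properties.

- (C1) If $x\succeq_\varepsilon y$, then $\Delta_z(x)\le\Delta_z(y)+\varepsilon$.
- (C2) If $\Delta_z(x)>0$, then $x$ has a Hamming neighbor $y$ with $\Delta_z(y)\le\max\{0,\Delta_z(x)-\gamma\}$.
- (C3) If $\Delta_z(x)\le\gamma$, then $f(x)\succeq_\delta z$.

By (C2) some search point has $\Delta_z=0$, so (C1) gives $\Delta_z\le R$. We write $\ell:=R/\gamma$ and assume $\ell\le2^n$. The case of interest is that $\ell$ is polynomial in $n$. The algorithms have no access to the functions $\Delta_z$.

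The standard choice is based on the Chebyshev deficit $D_z(x):=\max_i(z_i-f_i(x))$, namely
$$\Delta_z(x)=\max\{0,D_z(x)-\delta/2\}.\tag{1}$$
It satisfies (C1), and it satisfies (C3) if $\gamma\le\delta/2$. Two examples use other choices.

*The functions $\mathrm{LF}'_\delta$ and $\mathrm{TF}'_\delta$ of [6]* are climbable with $\ell=O(n)$. For $\mathrm{LF}'_\delta$ and a target with $i$ ones in the first half, take $\Delta_z=\max\{0,\,2i\delta-f_1,\,(n-2i)\delta-f_2\}$ and $\gamma=\delta$. For $\mathrm{TF}'_\delta$, take $\Delta_z=(3\delta/2-f_1-f_2)/2$ and $\gamma=\delta/(8n)$.

*Linear functions* with largest absolute coefficient $w>0$ are $(2w\sqrt{mn},\,w/(2\sqrt n))$-climbable. Let $r$ be the componentwise positive part of $z-f(x)$, and take $\Delta_z(x)=\max\{0,\|r\|_2-w\sqrt{mn}\}/\sqrt m$. Then (C1) and (C3) are immediate. For (C2), consider the bits in which $x$ differs from a preimage of $z$. The changes of $f$ caused by flipping them sum to $z-f(x)$, so one change $c$ has $\langle r,c\rangle\ge\|r\|_2^2/n$. If $\Delta_z(x)>0$, the new squared norm is at most $\|r-c\|_2^2\le(1-1/n)\|r\|_2^2$, as required.

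## 3 Approximation of Climbable Problems

Throughout this section, $f$ is $(\delta,\gamma)$-climbable. For a Pareto-optimal $z$ and a threshold $a\ge0$, we call a search point a *hit* if $\Delta_z\le a$, and *near* if $\Delta_z\le a+\gamma$.

### 3.1 Finding an Approximation

The second part of the following lemma limits the effect of deterioration. It says that mutation cannot produce many near points without also producing a hit.

**Lemma 1.** *(a) Mutating a near point yields a hit with probability at least $1/(en)$.*

*(b) From any moment on, the probability that more than $M$ near points are sampled before the next hit is at most $\exp(-M/n^2)$.*

*Proof.* By (C2), each near point $x$ has a hit $x^+$ within Hamming distance 1. This proves (a).

Let $\nu$ be the distribution of the next sample, given the past. It is either uniform or a mixture of mutation distributions, so $\nu(x^+)\ge\nu(x)/(n-1)$. Each hit equals $x^+$ for at most $n+1$ points $x$. Hence a sample that is near is a hit with conditional probability at least $1/n^2$, which proves (b). □

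At the start of a generation, let $i$ be the least non-negative integer such that a point with $\Delta_z\le i\gamma/2$ has been sampled. We call the generation *sound* for $z$ if $i=0$ or the population contains a point with $\Delta_z\le(i+1)\gamma/2$.

**Lemma 2.** *Suppose that $\lambda$ offspring per generation are created as in Algorithm 1 from at most $\mu$ individuals. There is $T=O((1+\mu n/\lambda)(\ell+n))$ such that the following holds with probability at least $1-2^{-n}$. For every $z$ for which the first $T$ generations are sound, a point with $\Delta_z=0$ has been sampled after these generations.*

*Proof.* Let $q=1/(e\mu n)$. By Lemma 1(a) with $a=(i-1)\gamma/2$, a sound generation with $i\ge1$ decreases $i$ with probability at least $1-(1-q)^\lambda\ge\lambda q/(1+\lambda q)$. Initially $i\le\lceil2\ell\rceil$. Chernoff bounds give a failure probability of at most $4^{-n}$ for each of the at most $2^n$ vectors $z$. □

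If the population always $\gamma/2$-dominates all sampled points, then every generation is sound by (C1). Moreover, once a point with $\Delta_z=0$ has been sampled, the population δ-dominates $z$ by (C1) and (C3). This gives the baseline for our comparison.

**Theorem 1.** *With box size $\gamma/2$, the population of GDEMO is a δ-approximation of $f$ from time $O(\ell^{m-1}n(\ell+n))$ on, with probability at least $1-2^{-n}$.*

For the density estimator, we only have a bound on the loss in a single removal. Let
$$\theta:=\frac{4\sqrt m\,R}{\lfloor\mu^{1/(m-1)}\rfloor}.$$

**Lemma 3.** *Among more than $\mu$ individuals none of which dominates another, two have distance at most $\theta$. Hence each individual removed by Algorithm 1 is θ-dominated by one that remains in $Q$ at that moment.*

*Proof.* Let $q=\lfloor\mu^{1/(m-1)}\rfloor$. The vectors $(f_i(x)-f_m(x))_{i<m}$ lie in a cube of side $2R$, which we divide into $q^{m-1}\le\mu$ cubes of side $2R/q$. Two individuals fall into the same cube. The entries of the difference of their objective vectors then lie in an interval of length $4R/q$. This interval contains 0, as neither individual dominates the other. □

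To lose $\gamma/2$, the algorithm therefore has to remove many near points, and it has to sample them first. By Lemma 1(b) it finds a hit long before that.

**Theorem 2.** *For $\mu\ge(25\sqrt m\,n^3\ell)^{m-1}$ and any $\lambda$, the search points sampled by SPEA2 within time $O((\lambda+\mu n)(\ell+n))$ form a δ-approximation of $f$ with probability $1-2^{-\Omega(n)}$.*

*Proof.* Let $M=3n^3$, so that $M\theta\le\gamma/2$. We apply Lemma 1(b) to each $z$ and each threshold $a=(i-1)\gamma/2$ with $1\le i\le\lceil2\ell\rceil$. With probability at least $1-2^n\lceil2\ell\rceil e^{-3n}$, in all these cases at most $M$ near points are sampled before the first hit. This count includes the initial individuals. We show that all generations are then sound.

Consider a generation with $i\ge1$, and let $a=(i-1)\gamma/2$. No hit has been sampled yet, but a point with $\Delta_z\le a+\gamma/2$ has. Follow the minimum of $\Delta_z$ over the individuals present since that moment. It grows only when a minimizer is removed, and then by at most $\theta$, by Lemma 3 and (C1). While the minimum is at most $a+\gamma$, each increase uses up one of the at most $M$ near individuals. Hence it never exceeds $a+\gamma/2+M\theta\le a+\gamma$, and the generation is sound. Lemma 2 and (C3) complete the proof. □

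Thus an external archive of the non-dominated samples, which has no influence on the run, becomes a δ-approximation.

### 3.2 Keeping an Approximation with Two Objectives

After hits have been found, near points may become numerous, and they could then be removed one after another. With two objectives we have $\theta=O(R/\mu)$. Such a retreat therefore takes so long that the individuals involved have time to reproduce.

**Theorem 3.** *Let $m=2$ and $\mu\ge100n^3\ell^2$. There is $T=O(\mu n(\ell+n))$ such that, with probability $1-2^{-\Omega(n)}$, all populations of RADEMO from generation $T$ to generation $2^n$ are δ-approximations of $f$.*

*Proof.* Let $n$ be large and $M=\lfloor\gamma/(4\theta)\rfloor$. Since $\theta\le6R/\mu$, we have $M\ge\mu/(25\ell)$. Hence $M\ge3n^3$ and $M^2/(2e\mu n)\ge3n$.

Fix $z$ and divide the run into phases. A phase has a threshold $a$, starts with a population containing a point with $\Delta_z\le a+\gamma/2$, and ends with the first hit. The first phase has $a=R$. After a hit, the population contains a point with $\Delta_z\le a+\theta\le a+\gamma/4$. The next phase can therefore use the threshold $\max\{0,a-\gamma/4\}$. A phase *fails* if the population loses all near individuals before the hit. We distinguish two cases.

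- The phase starts with at least $M$ near individuals. At least $M-i+1$ of them are present in its $i$-th generation. Failure requires that the first $M$ generations produce no hit. By Lemma 1(a), this has probability at most $\exp(-M^2/(2e\mu n))\le e^{-3n}$.
- The phase starts with fewer than $M$ near individuals. By Lemma 3, failure requires the removal of more than $\gamma/(2\theta)\ge2M$ near individuals. More than $M$ of them are sampled during the phase. By Lemma 1(b), this has probability at most $e^{-3n}$.

By a union bound, with probability $1-2^{-\Omega(n)}$ no phase fails for any $z$ in the first $2^n$ generations. As long as no phase has failed, each generation ends the current phase with probability at least $1/(e\mu n)$. By Chernoff bounds, the $\lceil4\ell\rceil$ phases with $a>0$ are therefore over after $T$ generations for all $z$, with probability $1-2^{-\Omega(n)}$. From then on the population contains a point with $\Delta_z\le\gamma$ for each $z$, and (C3) applies. □

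## 4 The Density Estimator with Three Objectives

With three objectives, the spacing of the population can be of order $\mu^{-1/2}$. A retreat over a constant distance may then take only about $\sqrt\mu$ generations, and the preceding argument breaks down. We construct a function on which such retreats happen again and again.

Its central part is a *zipper*, a zigzag of Pareto-optimal points whose spacing grows slowly from its tip to its base. If the rest of the population is more widely spaced, the density estimator removes the tip, then the next point, and so on, until the zipper is gone. A *switch* controls the spacing of the rest. It either squeezes the population into a tiny cluster of *fillers* or lets it spread over a two-dimensional *reservoir*.

A *timer* seeds two zippers in turn, and a third zipper resets the timer. Slow paths of *climbers* lead towards the first two tips and make the function climbable, but their progress is erased whenever the tip appears. The arrangement is repeated at constantly many scales, one of which fits the given population size.

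### 4.1 The Function

Fix one of the two metrics, and constants $\kappa\ge1$ and $0<\delta\le1/2$. Hidden constants may depend on these choices, and $n$ is sufficiently large. Let $B$ be the power of two in $(n^{0.01}/2,n^{0.01}]$, and set
$$b=B/4096,\qquad J=\lceil50\kappa\rceil+1,\qquad \eta=B^{-2J},$$
$$H=40J+40,\qquad W=\lceil n^{0.6}\rceil,\qquad L=\lceil n^{0.7}\rceil .$$

**Search points.** A bit string contains constantly many disjoint blocks, which are counters or registers. Any remaining bits are ignored.

A *counter* has an even number $N=\Theta(n)$ of bits. Its value is the absolute difference between its number of ones and $N/2$. It is *low* if this value is at most $W$. There are counters $c_1,\dots,c_{2J}$ and $u_0,\dots,u_J$.

In a *register* with $2^r$ values, the bits are labeled with the elements of $\mathbb Z_2^r$, each label equally often. Its value is the sum of the labels of its 1-bits, read as a number in $\{0,\dots,2^r-1\}$. Any prescribed value is thus obtained by flipping any one bit from a $2^{-r}$ fraction of the block. We use the following registers.

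- A *type register* has $\Theta(n^{0.8})$ bits and constantly many values.
- *Index registers* $k_1,\dots,k_J$ with $B$ values and a *tip register* with two values have $\Theta(n^{0.9})$ bits each.
- *Position registers* $\alpha_1,\alpha_1',\dots,\alpha_J,\alpha_J'$ with $b$ values and a *selector* with constantly many values have $\Theta(n)$ bits each.

Consider a mutation that sets some registers to prescribed values by one flip each and flips no other bit. Its probability is a product with one factor per register. The factor is $\Theta(n^{-0.2})$ for the type, $\Theta(n^{-0.11})$ for an index, $\Theta(n^{-0.1})$ for the tip register, $\Theta(1/b)$ for a position register, and $\Theta(1)$ for the selector. Incrementing a counter of value at most $N/4$, with no other flip, has probability $\Theta(1)$. Flipping at least $W$ bits has probability at most $e^{-W}$.

**Zippers.** For $0\le j\le J$ let $K_j=B^j$ and $\rho_j=1+1/K_j$. For a *scale* $j\ge1$ define
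$$v_{j,i}=\rho_j^{\,i}\cdot\bigl(-1,\,(-1)^ih_j\bigr)\in\mathbb R^2,\qquad 0\le i\le K_j+2 .$$
Here $h_j>0$ is chosen such that $v_{j,1}$ and $v_{j,2}$ have the same distance $d_j$ from $v_{j,0}$. For the maximum metric, $h_j=1/K_j$. For the Euclidean metric,
$$h_j^2=\frac{(\rho_j^2-1)^2-(\rho_j-1)^2}{(1+\rho_j)^2-(\rho_j^2-1)^2}.$$
In both cases $h_j=O(1/K_j)$ and $2/K_j\le d_j=(2+o(1))/K_j$. All first coordinates lie in $(-3,-1]$. By self-similarity and $\rho_j^3-1\ge3/K_j$, we have
$$\|v_{j,i}-v_{j,i+1}\|=\|v_{j,i}-v_{j,i+2}\|=\rho_j^{\,i}d_j,\qquad \|v_{j,i}-v_{j,l}\|\ge\rho_j^{\,i+1}d_j\quad\text{for } l\ge i+3.\tag{2}$$

There are $2J$ *arms* with origins $o_a=(2H+20a,\,3H-20a)$ for $1\le a\le2J$. There are $J+1$ *stations* with origins $o_j'=(20j+20,\,H-20j-20)$ for $0\le j\le J$.

Each scale $j\ge1$ has three zippers $(j,1)$, $(j,2)$ and $(j,3)$. They consist of the points $v_{j,0},\dots,v_{j,K_j}$, translated by $o_{2j-1}$, $o_{2j}$ and $o'_j$, respectively. Point number 0 is the *tip*. The translates of $v_{j,K_j+1}$ and $v_{j,K_j+2}$ are the *anchors* of the zipper and do not belong to it. The three zippers have the *zones*
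$$Z_1=[L,2L],\qquad Z_2=[4L,5L],\qquad Z_3=[7L,\infty).$$

**Objective vectors.** The function ZF (Zipper Front) assigns to each search point a *position* $p\in\mathbb R^2$ and a *priority* $\pi$, and
$$\mathrm{ZF}(x):=(p_1,p_2,\eta^2\pi).$$
A point is *plain* if $\pi=-p_1-p_2$. The types are as follows.

1. *Bulk*, valid if all counters are low. Let $s=100\sum_{j=1}^JB^{-j}(\alpha_j,\alpha_j')$. The selector chooses among the *reservoir point* $s$, the *filler* $(3,2)+B^{-J}s$, the $2J$ *lids* $o_a+(-4,0)$, and the $6J$ anchors. All of them are plain.
2. *Switch* $g_1$, $g_2$ or $g_3$, valid if $u_0\ge2W$ and all other counters are low. The switch $g_1$ has position $(2,2)$ and priority 0. The switches $g_2$ and $g_3$ are plain, with positions $(2-\eta,2+\eta)$ and $(2-2\eta,2)$.
3. *Timer* $j$, for $0\le j\le J$, valid if all counters other than $u_j$ are low. It has position $o_j'+(-\rho_j^{K_j},-1)$ and priority $-H-1+u_j/N$. We call $u_j$ its *value*.
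4. *Zipper* $(j,\sigma)$, valid if $u_j\in Z_\sigma$ and all other counters are low. It is the tip if the tip register is 1. Otherwise it is the point with number $1+\sum_{i\le j}k_iB^{i-1}$. It is plain.
5. *Climber* $a$, for $1\le a\le2J$, always valid, with priority $-6H$. Let $E$ be the sum of $\max\{0,\text{value}-W\}$ over all counters other than $c_a$. If $E=0$, the climber is *proper* and has position $o_a+(-2+2c_a/N,\,-\delta/4)$. Otherwise it has position $o_a+(-5-E/n,\,-\delta/4)$.

Invalid search points and unused types are mapped to the point $\bot$ with position $(-1,-1)$ and priority $-7H$.

We can take $R=3H+1$, which is a constant. The third objective varies by only $O(\eta^2)$, so each distance exceeds the distance of the positions by at most $O(\eta^2)$. Its purpose is to control the dominance relation.

**Lemma 4.** *The point $\bot$ is dominated by all other points. The only further dominance relations are the following.*

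*(a) The switch $g_1$ dominates $g_3$ and all reservoir points.*

*(b) The timers $j$ form a chain ordered by value. For $j\ge1$, each point of zipper $(j,3)$ dominates all of them.*

*(c) The climbers of an arm form a chain, and plain points of the arm may dominate climbers of that arm. The tip dominates all of them, and the lid dominates all improper ones.*

*In particular, fillers, lids, anchors, zipper points, $g_1$ and $g_2$ are Pareto-optimal.*

*Proof.* Distinct plain points are incomparable. Consider three layers: the points with positions in $[0,4]^2$, the points at stations, and the points in arms. From one layer to the next, both position coordinates increase and the priority decreases. Hence points in different layers are incomparable. Points at different stations, or in different arms, have incomparable positions.

It remains to compare $g_1$, the timers and the climbers with the points in their own region, which is immediate from the definition. Note that the first coordinate of timer $j$ equals the smallest one in zipper $(j,3)$ and exceeds those of its anchors. □

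**Lemma 5.** *ZF is $(\delta,1/n)$-climbable with the standard choice (1). The $2J$ tips in the arms form a δ-approximation.*

*Proof.* The tip of an arm $o(1)$-dominates all points of this arm and all points outside the arms. This proves the second claim.

For the first claim, let $z$ be Pareto-optimal and $D_z(x)>\delta/2$. We need a neighbor $y$ with $D_z(y)\le\max\{\delta/2,D_z(x)-1/n\}$. If $z$ is not in an arm, every climber has deficit $O(\eta^2)$, and one flip turns $x$ into a climber.

Now let $z$ be in arm $a$. Every climber $y$ of this arm satisfies $D_z(y)\le\max\{\delta/2,\,z_1-\mathrm{ZF}_1(y)\}\le5$. There are four cases.

- If $x$ is not in arm $a$, then $D_z(x)\ge10$. We change its type to climber $a$.
- If $x$ is the lid or an anchor of arm $a$, the same change gives a proper climber. Its first coordinate is larger by at least $1/2$.
- If $x$ is a point of the zipper in arm $a$, it is not the tip. One flip in the tip register yields the tip.
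- If $x$ is a climber of arm $a$, it is not the best one. We increment $c_a$ if $x$ is proper, and otherwise decrement a counter that contributes to $E$. The first coordinate grows by at least $1/n$. □

Thus $\ell=O(n)$, and by Theorem 1 GDEMO finds a δ-approximation of ZF in time $O(n^4)$ with high probability.

### 4.2 The Behavior of the Selection

From now on we consider RADEMO on ZF with $n^{1/4}\le\mu\le n^\kappa$. A *round* consists of $\mu$ generations.

Let $j$ be the least scale with $b^{2j}\ge2\mu$, which exists by the choice of $J$. We call its three zippers *critical* and write $K$, $\rho$, $d$ for $K_j$, $\rho_j$, $d_j$. The minimality of $j$ gives
$$K^2=O(\mu n^{0.02}),\qquad\text{and hence}\qquad K=o(\mu).\tag{3}$$

The reservoir points that agree in the first $j$ pairs of position registers form a *cell*. For every $i\ge0$ we have $100b\sum_{l>i}B^{-l}<B^{-i}/20$. This has the following consequences.

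- The reservoir lies in $[0,1/20]^2$.
- Each cell, and the set of all fillers, has diameter less than $1/K<d$.
- Different cells have distance at least $99/K$.
- Different fillers have distance at least $99\eta$.

There are at least $2\mu$ cells and at least $2\mu$ fillers. Therefore:

(G) *Mutating a valid bulk individual yields, with probability $\Omega(1)$, a filler that is not in the population. With probability $\Omega(1)$ it yields a reservoir point in an unoccupied cell.*

A multiset is *clean* if its members are pairwise incomparable. In particular, it then contains no objective vector twice. A generation is a *truncation* if its multiset $Q$ of $\mu+1$ individuals is clean. In every other generation, the removed individual is weakly dominated by a survivor. Hence a Pareto-optimal vector can only be lost in a truncation.

**Lemma 6.** *The following statements hold in a truncation.*

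*(a) The removed individual is not a lid, a timer or a climber. It is neither the only filler nor the only switch in $Q$.*

*(b) If all distances in $Q$ are at least $d$, then $Q$ occupies $\mu-O(K)$ cells.*

*(c) If $Q$ contains a filler and two switches, these are $g_1,g_2$ or $g_2,g_3$. The one with the smaller index is removed.*

*(d) Let $V=\{v_0,\dots,v_{K+2}\}$ consist of a critical zipper and its anchors. Suppose that $Q\cap V=\{v_i,\dots,v_{K+2}\}$ with $i\le K$. Then the removed individual has a neighbor within distance $7/K$, and it either is $v_i$ or lies outside $V$.*

*Proof.* (a) By Lemma 3, the removed individual has a neighbor at distance $O(\mu^{-1/2})=o(1)$. A clean multiset contains at most one member of each chain. Hence all the listed individuals have distance $\Omega(1)$ from the rest of $Q$.

(b) There is at most one individual in each cell, and at most one filler. There are $O(1)$ lids, anchors, switches, timers and climbers. A zipper of scale at most $j$ has at most $K+1$ points. A finer zipper lies in a rectangle of size $2\times O(1/K)$, so it contributes $O(K)$ individuals.

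(c) The switches $g_1$ and $g_3$ are comparable, so they are not both present. The two switches in $Q$ have distance at most $2\eta$, while all other distances are at least $99\eta$. The second-nearest neighbor of each of them is a filler.

Consider any filler, with position $(3+\xi,2+\zeta)$ where $0\le\xi,\zeta=o(1)$. In the maximum metric, its distances from $g_1,g_2,g_3$ are $1+\xi$, $1+\xi+\eta$ and $1+\xi+2\eta$. In the Euclidean metric, its squared distance grows by $(2+o(1))\eta$ from $g_1$ to $g_2$, and again from $g_2$ to $g_3$. Hence the switch with the smaller index has the smaller distance vector.

(d) All points outside $V$ have distance $\Omega(1)$ from $V$. By (2), the first two entries of the distance vector of $v_i$ are at most $\rho^id+O(\eta^2)\le7/K$. They are its distances to $v_{i+1}$ and $v_{i+2}$. Every other distance within $Q\cap V$ is at least $\rho^{i+1}d\ge\rho^id+2\eta$. So each other member of $Q\cap V$ has a first entry at least as large as that of $v_i$, and a strictly larger second entry. □

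A population is *established* if it contains all lids, a filler, and a timer 0 of value at least $2W$. By Lemmas 4 and 6(a), it then remains established forever. A clean established population contains neither $\bot$ nor improper climbers. This implies:

(L) *In a clean established population, only a climber $a$ can have $c_a>W$. Only a timer $j$ and points of critical zippers can have $u_j>W$. Only a timer 0 and switches can have $u_0>W$.*

A population is *settled* if it is clean, established, and contains at most one switch. A *switch event* is the creation of a switch that is not in the population.

**Lemma 7.** *(a) From an established population, the next truncation occurs within an expected number of $O(\log n)$ rounds. It results in a settled population.*

*(b) Until the next switch event, a settled population remains settled and keeps its switch, if it has one.*

*(c) In a settled population, a switch event has probability $O(n^{-0.2}/\mu)$ per generation. For each absent switch $g_i$, with probability $\Omega(1)$ the next switch event occurs within $n^{0.2}$ rounds and creates $g_i$.*

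*Proof.* (a) Until the next truncation, the number $i\ge1$ of different fillers does not decrease. By (G), each generation increases it or is a truncation with probability $\Omega(i/\mu)$. Since $i\le\mu$, the expected time is $O(\mu\log\mu)$. The result is settled by Lemma 6(c).

(b) If the offspring is dominated, it is the only dominated individual and is removed. If it repeats an objective vector, one of the two copies is removed. Otherwise it is not a switch, so by Lemma 4 the points that it dominates form a chain. Hence it dominates at most one member of the population. If there is such a member, it is removed, and if not, the generation is a truncation. In all cases the result is clean. The switch is kept by Lemmas 4 and 6(a).

(c) By (L), at most two individuals have $u_0>W$. A switch event requires one of them as the parent together with a flip in the type register, or else at least $W$ flips. This gives the upper bound. Conversely, the timer 0 creates each $g_i$ with probability $\Omega(n^{-0.2}/\mu)$ per generation. The two bounds together give the second claim. □

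We also need a bound on the speed of lineages, in the spirit of Witt's family trees [14].

**Lemma 8.** *Consider $r$ consecutive rounds. With probability at least $1-\mu e^{-r}$, every individual created in them differs in at most $7r$ bits from its ancestor in the population at their beginning.*

*Proof.* Give each individual the weight $e^F$, where $F$ is the number of flips since that ancestor. Let $Y$ be the total weight of the $\mu$ ancestors and all individuals created since. A mutation multiplies the weight by $(1+(e-1)/n)^n\le6$ in expectation. A generation therefore increases $Y$ by at most $6Y/\mu$ in expectation. At the end we have $\mathrm E[Y]\le\mu e^{6r}$, and Markov's inequality applies. □

### 4.3 The Loss of a Zipper

The next lemma shows that a critical zipper cannot stay in the population for long, whatever the other scales do.

**Lemma 9.** *Let $S$ be a critical zipper. From any established population, with probability $\Omega(1)$ a population without points of $S$ is reached within $O(n^{0.2})$ rounds.*

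*Proof.* We describe five stages. Given that the earlier ones have succeeded, each succeeds within $O(n^{0.2})$ rounds with probability $\Omega(1)$. By Lemma 7, a period of $O(n^{0.12})$ rounds that starts with a settled population contains no switch event with probability $1-o(1)$. Let $X$ denote the number of occupied cells.

*Stage 1: the switch becomes $g_3$.* By Lemma 7(a) we reach a settled population. If its switch is $g_1$, the creation of $g_2$ causes a truncation that replaces $g_1$ by $g_2$. If its switch is $g_2$, or if it has none, the creation of $g_3$ causes a truncation after which the switch is $g_3$. Both statements follow from Lemma 6(a) and (c). So at most two applications of Lemma 7(c) yield a settled population with switch $g_3$.

*Stage 2: the reservoir fills.* Without $g_1$, reservoir points are not dominated. A cell is then vacated only by a truncation that removes an individual that is alone in its cell. In that case all distances in $Q$ are at least $99/K\ge d$. By Lemma 6(b) and (3), more than $\mu/2$ cells remain occupied.

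Hence $\min\{X,\mu/2\}$ does not decrease. By (G), while $X<\mu/2$ it grows with probability $\Omega((X+1)/\mu)$ per generation. With probability $1-o(1)$ we reach $X\ge\mu/2$ within $\log^2n$ rounds and before any switch event. With probability $\Omega(1)$, the next switch event then creates $g_1$.

*Stage 3: fillers replace the reservoir.* During the next $\mu/4$ generations there are at least $\mu/5$ bulk individuals. By (G) and Chernoff bounds, a truncation occurs in this time or $\Omega(\mu)$ different fillers are collected. In the latter case, each further generation up to the next truncation creates a new filler with probability $\Omega(1)$. So there is a constant $C$ such that a truncation occurs within $C$ rounds with probability $1-o(1)$.

At the start of this stage at most three individuals have $u_0>W$. With probability at least $(1-3/\mu)^{C\mu}=\Omega(1)$, none of them becomes a parent during the $C$ rounds. By Lemma 8 with $r=\lceil\sqrt n\rceil$, with probability $1-o(1)$ no descendant of the other individuals reaches $u_0\ge2W$ in this time.

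With probability $\Omega(1)$ all three events occur. Then no further switch is created before or in the truncation. The resulting population is settled and has the switch $g_1$.

*Stage 4: the zipper becomes complete.* If no point of $S$ is present, we are done. Otherwise let $V=\{v_0,\dots,v_{K+2}\}$ consist of $S$ and its anchors. While $g_1$ is present, a clean $Q$ contains no reservoir point. By Lemma 6(b), each truncation then removes an individual that has a neighbor at distance less than $d$. By (2), no point of $V$ is lost.

Each anchor is created from a filler with probability $\Omega(1/\mu)$ per generation. Suppose that a point of $S$ is present. Then the result of a prescribed change of its tip register, or of one of its index registers, is created with probability $\Omega(n^{-0.11}/\mu)$ per generation. One change leads from the tip to another point of $S$. From any point other than the tip, every point of $S$ is reached by at most $j$ changes.

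Hence, after $j+1$ periods of $n^{0.12}$ rounds without a switch event, all of $V$ is present, except with probability $O(K)\exp(-\Omega(n^{0.01}))=o(1)$. With probability $\Omega(1)$, the next switch event then creates $g_2$. This removes $g_1$ and leaves a settled population that contains $V$.

*Stage 5: the zipper opens.* With probability $1-o(1)$, no switch event occurs in the next $2\log^2n$ rounds. Call a population *intact* if its points in $V$ are exactly $v_i,\dots,v_{K+2}$ for some $i\le K$. Consider a generation that starts with an intact population and does not create a missing point of $S$. By Lemma 6(d), it vacates no cell, and the only point of $V$ that it can lose is $v_i$. Thus the population ceases to be intact only if $S$ disappears completely or a missing point of $S$ is created.

Until the tip is lost, no point of $S$ is missing, and $X$ grows with probability $\Omega((X+1)/\mu)$ per generation. Since $X\le\mu$, the tip is lost within $\log^2n$ rounds with probability $1-o(1)$. In that truncation the tip belongs to a closest pair, so all distances are at least $d$. Lemma 6(b) gives $X\ge\mu-O(K)$.

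From now on, $X$ grows with probability $\Omega(1)$ per generation while the population is intact, and it can grow only $O(K)$ times. With probability $1-o(1)$, the population therefore ceases to be intact within $O(K)$ generations.

It remains to bound the probability that a missing point of $S$ is created in these generations. A parent from the reservoir needs at least $L-W\ge W$ flips. There are only $O(K)$ other parents. All of them are valid, so they need a flip in the type register, the tip register or an index register. By (3), the probability is at most
$$O(K)\cdot\left(e^{-W}+O\!\left(\frac K\mu\,n^{-0.1}\right)\right)=O(n^{-0.08}).$$
Hence $S$ disappears with probability $1-o(1)$. □

### 4.4 The Lower Bound

We can now prove the main result. The proof shows that the critical zippers $(j,1)$ and $(j,2)$ are never present together, and that the climbers of their arms never get far. Recurring losses are also combined with a bound on the speed of lineages in [3], where the losses have a different cause.

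**Theorem 4.** *Let $\kappa\ge1$ and $0<\delta\le1/2$ be constants, and let $n$ be sufficiently large. The three-objective function ZF is $(\delta,1/n)$-climbable with $R=O(\kappa)$. For every population size $n^{1/4}\le\mu\le n^\kappa$, with probability at least $1-\exp(-n^{1/6})$, no population of RADEMO in the first $\exp(n^{1/6})$ generations is a $0.9$-approximation of ZF.*

*Proof.* The first claim is Lemma 5. For the second, call $\lceil\sqrt n\rceil$ consecutive rounds a *window*, and let $\Lambda=7\lceil\sqrt n\rceil$. A run is *typical* if (T0) holds and (T1) to (T4) hold for every window starting within the first $2\exp(n^{1/6})$ generations.

- (T0) Initially all counters are low, and all lids, a filler and a timer 0 are present.
- (T1) Each individual created in the window differs in at most $\Lambda$ bits from its ancestor at the start of the window.
- (T2) If the window starts with an established population, it contains a truncation. For each critical zipper, it then also contains a population without points of that zipper.
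- (T3) Let $i=0$, or let $i=j$ and suppose that no point of zipper $(j,3)$ is present or created in the window. Then a timer $i$ is present at its end. If the best timer $i$ has value at most $7L$ at its start, the best value grows by $\Omega(\sqrt n)$.
- (T4) If a timer $j$ with a value in $Z_\sigma$ is present throughout the window, the tip of zipper $(j,\sigma)$ is created.

Each condition fails with probability $\exp(-\Omega(n^{0.2}))$. For (T0) this follows from Chernoff bounds, since $W^2/N=\Omega(n^{0.2})$ and $\mu\ge n^{1/4}$. Condition (T1) is Lemma 8. For (T2), we apply Lemmas 7(a) and 9 in $\Omega(n^{0.3})$ consecutive attempts.

Under the assumption of (T3), the best value never decreases, by Lemmas 4 and 6(a). In each generation it is incremented with probability $\Omega(1/\mu)$, as long as it is at most $N/4$. A filler creates a timer with probability $\Omega(n^{-0.2}/\mu)$ per generation. In (T4), the tip is created with probability $\Omega(n^{-0.3}/\mu)$ per generation.

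By a union bound, the run is typical with probability at least $1-\exp(-n^{1/6})$. The remaining argument is deterministic.

*The critical zippers exclude each other.* A *checkpoint* is a time at which the population is clean, established, and free of points of critical zippers. By (T0) and (T3), the population is established after $O(W/\sqrt n)$ windows. By (T2), a truncation follows within one more window. Until then all counters are $O(W)$ by (T1), so no zipper point has been created. This gives a first checkpoint.

At a checkpoint, (L) shows that at most one individual has $u_j>W$, namely a timer $j$. During the next two windows, every value of $u_j$ is therefore at most $W+2\Lambda<L$ or within $2\Lambda$ of the value of this timer. The zones are $2L$ apart. Hence points of at most one critical zipper $S$ are created in these two windows.

By (T2), the first window contains a truncation. If no point of $S$ is present after it, we have a new checkpoint. Otherwise $S$ disappears within one more window. Its last point is lost in a truncation, which again gives a checkpoint.

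By induction, consecutive checkpoints are at most two windows apart, and at most one critical zipper occurs between them. In particular, zippers $(j,1)$ and $(j,2)$ are never present at the same time.

*The timer is reset regularly.* Start at any time after the first checkpoint. As long as no point of zipper $(j,3)$ occurs, (T3) drives the best timer $j$ into $Z_3$, where (T4) applies. So a point of this zipper is present or created within $O(L/\sqrt n)$ windows.

By the next checkpoint, the last point of the zipper is removed in a truncation. This point dominates every timer $j$, so the clean multiset $Q$ of that truncation contains none. We obtain a checkpoint at which $u_j$ is low in all individuals.

*Both tips are created regularly.* Start at such a checkpoint. Let $\sigma\in\{1,2\}$ and $A=\min Z_\sigma$. Let $t$ be the first subsequent time at which a timer $j$ of value at least $A$ is present. At all checkpoints from the start up to, but excluding, $t$, all values of $u_j$ are below $A$. By (T1), they remain below $A+3\Lambda$ until one window after $t$.

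No point of zipper $(j,3)$ occurs in this period. Hence (T3) shows that $t$ is reached within $O(L/\sqrt n)$ windows. During the window after $t$, the best timer has a value in $[A,A+3\Lambda]\subseteq Z_\sigma$. By (T4), the tip of zipper $(j,\sigma)$ is created.

*The climbers stay behind.* Let $a\in\{2j-1,2j\}$. Once the tip of arm $a$ has been created, it is still in $Q$ at the next truncation, which occurs within one window. That $Q$ is clean, so it contains no climber $a$. By (L), the counter $c_a$ is then low in all individuals.

This happens at least once in every $O(L/\sqrt n)$ windows. By (T1), we always have $c_a=O(L)=o(N)$. In the first objective, every climber $a$ therefore stays at least $1-o(1)$ behind the tip.

At any time, one of the arms $2j-1$ and $2j$ contains no zipper point. Let $z$ be its tip. Its climbers have deficit $D_z\ge1-o(1)$. Its lid and its anchors have deficit greater than 1, and all points outside the arm have deficit at least 10. Thus no individual $0.9$-dominates $z$. □

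Adding constant objectives extends Theorem 4 to every $m\ge3$. If we let $\kappa$ tend to infinity sufficiently slowly with $n$, we obtain a single sequence of functions, with $R\le\log n$, that defeats every polynomially bounded population size $\mu\ge n^{1/4}$.

For the original RADEMO with the maximum metric, smaller populations are covered by Theorem 7 of [6] with $c=1/12$. It states that for $2\le\mu=O(n^{1/4})$, a δ-approximation of the climbable function $\mathrm{TF}'_\delta$ takes time $2^{\Omega(n^{1/12})}$ with probability $1-2^{-\Omega(n^{1/12})}$.

## 5 A Different Choice within the Closest Pair

When a zipper opens, the individual that stands in for all previously removed points is always removed next. The weighted union rule for disjoint sets [11] prevents this. Related rules for merging the two closest clusters have been studied in incremental clustering [2].

The *weighted SPEA2* gives each sampled individual the weight 1 and changes the removal step of Algorithm 1 as follows. When a dominated individual is removed, its weight is added to an individual that dominates it. If no individual is dominated, a closest pair is chosen. Its lighter member is removed, with ties broken arbitrarily, and its weight is added to the other member. No new parameter is needed.

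**Theorem 5.** *On every function, after $s$ search points have been sampled, the population of the weighted SPEA2 $(\theta\log_2s)$-dominates each of them.*

*If $f$ is $(\delta,\gamma)$-climbable and $\mu\ge(9\sqrt m\,n\ell)^{m-1}$, there is $T=O((\lambda+\mu n)(\ell+n))$ such that, with probability at least $1-2^{-n}$, all populations between time $T$ and time $2^n$ are δ-approximations of $f$.*

*Proof.* Assign to each sampled point a representative, which is initially the point itself. When the representative is removed, the individual that receives its weight takes over. The weight of the representative never decreases, and it is at most $s$.

A removal due to dominance loses nothing. Any other removal loses at most $\theta$ in each objective by Lemma 3, and it at least doubles the weight of the representative. This can happen at most $\log_2s$ times, which proves the first claim.

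Under the assumptions of the second claim, $\theta\le\gamma/(2n)$. Up to time $2^n$, the population therefore $\gamma/2$-dominates all sampled points. The claim follows from Lemma 2 in the same way as Theorem 1. □

## 6 Discussion and Conclusions

We have compared the density estimator with ε-dominance on the class of climbable problems. Table 1 summarizes the results.

| | $m=2$ | constant $m\ge3$ |
|---|---|---|
| GDEMO | ↗ Theorem 1 | ↗ Theorem 1 |
| RADEMO | ↗ Theorem 3 | ↘ Theorem 4 |
| SPEA2 with an external archive | ↗ Theorem 2 | ↗ Theorem 2 |
| weighted SPEA2 | ↗ Theorem 5 | ↗ Theorem 5 |

*Table 1: Results for climbable problems with polynomial $\ell$. The symbol ↗ means polynomial time with high probability on every such problem, for a suitable box size or a sufficiently large polynomial population. The symbol ↘ means time at least $\exp(n^{1/6})$ with high probability on some such problem, for every polynomial population size $\mu\ge n^{1/4}$.*

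With a sufficiently large polynomial population, deterioration does not stop the search on these problems. Losing ground requires many samples of nearly the best quality, and standard bit mutation cannot produce them without also producing an improvement. The number of objectives determines whether RADEMO is guaranteed to keep what it has found. With two objectives, any substantial retreat is slow enough to be repaired. With three, a whole part of the front can vanish in far fewer than $\mu$ generations. An external archive, or one integer weight per individual, then turns an exponential worst case into a polynomial one.

The function ZF is artificial, the lower bound is asymptotic, and we have not optimized the exponents or the population sizes. Theorems 3 and 4 concern the steady-state algorithm without crossover. It remains open whether the lower bound extends to $\lambda=\Theta(\mu)$, and whether similar losses occur on classical combinatorial problems with three objectives.
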